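# A Short Convergence Proof for Momentum Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum Tracking is a decentralized learning method that combines momentum with Gradient Tracking. Takezawa et al. (2023) proved that, for non-convex objectives and stochastic gradients, its convergence rate does not involve data heterogeneity for any momentum coefficient $\beta\in[0,1)$. Their proof has 22 lemmas and couples three error recursions through a Lyapunov function. In this study, we prove the same theorem, under the same assumptions, with three short lemmas. We write the consensus error exactly as three geometric sums applied in turn to the gradient increments, and we bound it by solving one scalar inequality. The resulting rate has explicit constants and a better dependence on both $\beta$ and the spectral gap.

## 1 Introduction

In decentralized learning, several nodes train one model by exchanging parameters with their neighbors, while the training data stay where they were collected. Different nodes therefore often hold different data distributions. This heterogeneity slows down Distributed SGD (DSGD) (Lian et al., 2017; Koloskova et al., 2020).

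Momentum, which is standard in neural network training, can aggravate the problem because each node accumulates its own bias. Lin et al. (2021) and Yuan et al. (2021) designed more robust momentum updates, but a heterogeneity term remains in their rates. Takezawa et al. (2023) removed this term with Momentum Tracking, and their theorem covers every $\beta\in[0,1)$.

The algorithm takes three lines, but its analysis is long. It introduces two auxiliary momentum sequences and derives per-round inequalities for three squared errors. It then finds weights under which a combination of these errors contracts. Later analyses of related methods have a similar structure (Table 1), and we are not aware of another proof of the theorem itself.

In this work, we give a short, self-contained proof. The parts of the algorithm that make the analysis long, namely momentum, tracking, and averaging, are all linear. We therefore solve their recursions exactly and take a norm only afterwards, over the whole trajectory. Each recursion then costs one geometric series. The input to these recursions consists of differences between successive gradients of the *same* node, which explains why heterogeneity does not appear.

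**Table 1:** Analyses of methods that track the momentum, in the non-convex and stochastic setting.

| Analysis | Algorithm | How the errors are controlled |
|---|---|---|
| Takezawa et al. (2023) | Momentum Tracking | Lyapunov function of three errors |
| Huang et al. (2024) | Chebyshev-accelerated variant | Lyapunov function of the objective and four errors |
| Fan et al. (2026) | Push-pull variant | System of four coupled inequalities |
| **This work** | Momentum Tracking | One identity and one scalar inequality |

## 2 Preliminaries and Related Work

### 2.1 Decentralized Learning

There are $N$ nodes, and node $i$ can sample from a distribution $\mathcal D_i$. The goal is to minimize

$$
f(x):=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x):=\mathbb E_{\xi_i\sim\mathcal D_i}[F_i(x;\xi_i)],\qquad x\in\mathbb R^d .
$$

Communication is described by a mixing matrix $W\in[0,1]^{N\times N}$ with $W=W^\top$ and $W\mathbf 1=\mathbf 1$. For $i\ne j$, the entry $W_{ij}$ is zero unless $i$ and $j$ are neighbors. As usual, the samples $\xi_i^{(r)}$ are independent across nodes $i$ and rounds $r$, and $\mathbb E_{\xi_i}\nabla F_i(x;\xi_i)=\nabla f_i(x)$.

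### 2.2 Momentum

A standard way to analyze momentum is to shift the iterate along the momentum vector, so that the shifted point takes plain stochastic gradient steps (Yan et al., 2018; Yu et al., 2019). Takezawa et al. (2023) use this virtual sequence, and so do we. Our descent lemma is a version of this standard argument.

Other combinations of momentum with a correction for heterogeneity were analyzed by Gao et al. (2023), Huang et al. (2024), Hu et al. (2025), and Fan et al. (2026). These results concern different update rules. Among them, Hu et al. (2025) also treat the noise in the consensus error separately, through a bias–variance decomposition.

### 2.3 Gradient Tracking

Gradient Tracking (Di Lorenzo & Scutari, 2016; Nedić et al., 2017) estimates the global gradient by mixing increments of the local gradients. Its non-convex stochastic rate was studied by Xin et al. (2021) and Koloskova et al. (2021).

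Two ideas in our proof have precedents in this literature. First, Nedić et al. (2017) bound norms of entire sequences in terms of one another and close the loop with a small step size. This is the *small-gain* argument, which they apply to strongly convex objectives with full gradients. Second, Alghunaim et al. (2026) write the consensus error as an exact convolution. They control the gradient perturbation by the sum of the norms of its coefficients and the noise by the sum of their squares. Their study, which treats strongly convex objectives without momentum, is the closest to ours in technique. Our contribution is to factor the consensus dynamics of Momentum Tracking so that these ideas yield the full non-convex theorem from geometric series alone.

## 3 Proposed Analysis

### 3.1 Setup

We use the four assumptions of Takezawa et al. (2023).

**Assumption 1.** The function $f$ is bounded below by some $f^\star>-\infty$.

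**Assumption 2.** For some $p\in(0,1]$, every $X\in\mathbb R^{d\times N}$ satisfies $\|XW-\bar X\|_F^2\le(1-p)\|X-\bar X\|_F^2$, where $\bar X:=\frac1N X\mathbf 1\mathbf 1^\top$.

**Assumption 3.** For some $L>0$, every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.** For some $\sigma\ge0$, we have $\mathbb E_{\xi_i}\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.

We assume neither convexity nor any bound on $\nabla f_i-\nabla f$.

### 3.2 Momentum Tracking

Write $g_i^{(r)}:=\nabla F_i(x_i^{(r)};\xi_i^{(r)})$, and let a bar denote the average over the nodes. With step size $\eta$ and momentum coefficient $\beta\in[0,1)$, Momentum Tracking performs the updates

$$
\begin{aligned}
u_i^{(r+1)}&=\beta u_i^{(r)}+g_i^{(r)},\\
x_i^{(r+1)}&=\sum_j W_{ij}x_j^{(r)}-\eta\big(u_i^{(r+1)}-c_i^{(r)}\big),\\
c_i^{(r+1)}&=\sum_j W_{ij}\big(c_j^{(r)}-u_j^{(r+1)}\big)+u_i^{(r+1)}.
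\end{aligned}\tag{1}
$$

It starts from a fixed point $x^{(0)}\in\mathbb R^d$ shared by all nodes, with

$$
x_i^{(0)}=x^{(0)},\qquad u_i^{(0)}=c_i^{(0)}=\frac{g_i^{(0)}-\bar g^{(0)}}{1-\beta}.\tag{2}
$$

We put $r_0:=f(x^{(0)})-f^\star$ and $\gamma:=\eta/(1-\beta)$.

### 3.3 Convergence Analysis

Our target is the following result.

**Theorem 1 (Takezawa et al., 2023).** *Under Assumptions 1–4, for every $\beta\in[0,1)$ and $R\ge1$, there is a step size $\eta$ for which the iterates of (1)–(2) have $\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\bar x^{(r)})\|^2$ at most*

$$
\mathcal O\left(\sqrt{\frac{r_0\sigma^2L}{NR}}
+\left(\frac{r_0^2\sigma^2L^2}{p^4R^2(1-\beta)}\Big(1+\frac{p\beta^2}{1-\beta}\Big)\right)^{\frac13}
+\frac{Lr_0}{(1-\beta)p^2R}\sqrt{1+\frac{\beta^2}{(1-\beta^2)^3p}}\right).\tag{3}
$$

In Appendix A, we prove it in the following stronger form.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\beta\in[0,1)$ and $R\ge1$. If $0<L\gamma\le\min\{p^2/16,\,(1-\beta)/6\}$, then the iterates of (1)–(2) satisfy*

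$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\bar x^{(r)})\|^2
\le\frac{4r_0}{\gamma R}+\frac{4L\gamma\sigma^2}{N}+\frac{768L^2\gamma^2\sigma^2}{p^3}.\tag{4}
$$

*Moreover, there is a step size for which the left-hand side is at most*

$$
8\sqrt{\frac{r_0\sigma^2L}{NR}}
+44\left(\frac{r_0^2\sigma^2L^2}{p^3R^2}\right)^{\frac13}
+\frac{Lr_0}{R}\left(\frac{64}{p^2}+\frac{24}{1-\beta}\right).\tag{5}
$$

**Remark 1.** Theorem 2 implies Theorem 1 term by term, with absolute constants. Indeed, $p$ and $1-\beta$ lie in $(0,1]$, so

$$
\frac1{p^3}\le\frac1{p^4(1-\beta)},\qquad \frac{64}{p^2}+\frac{24}{1-\beta}\le\frac{88}{(1-\beta)p^2},
$$

and the two remaining factors in (3) are at least one.

**Remark 2.** The step size that gives (5) is positive whenever $r_0>0$. If $r_0=0$, both (3) and (5) vanish, and both statements are read with $\eta=0$ allowed. The iterates then stay at the minimizer $x^{(0)}$.

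### 3.4 Discussion

**Comparison with the Original Proof:** Most of the original proof is devoted to bounding the accumulated consensus error. Lemma 3 below does this without auxiliary momentum sequences, per-round error inequalities, or Lyapunov weights. We do not invoke any earlier convergence result or step-size tuning lemma.

**Comparison with the Original Rate:** In (5), $\beta$ affects only the $\mathcal O(1/R)$ term, where its cost is added to that of the network rather than multiplied by it. The second term has $p^{-3}$ in place of $p^{-4}$. For fixed $\beta$, $L$, $r_0$, and $\sigma>0$, the $1/\sqrt{NR}$ term therefore dominates after $\mathcal O(N^3/p^6)$ rounds, compared with $\mathcal O(N^3/p^8)$ rounds in (3).

**Comparison with Gradient Tracking:** For $\beta=0$, the method reduces to Gradient Tracking. In this case, sharper bounds are known when the eigenvalues of $W$ stay away from $-1$ (Koloskova et al., 2021). Like Theorem 1, our result describes the network through $p$ alone, and we do not claim that it is optimal for every $W$.

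## 4 Conclusion

We gave a short proof that Momentum Tracking converges at a rate independent of data heterogeneity for every $\beta\in[0,1)$. The proof solves the linear recursions of the algorithm before estimating them, which reduces the consensus analysis to geometric series and one scalar inequality. It recovers the theorem of Takezawa et al. (2023) in full and improves its dependence on $\beta$ and $p$.

## A Proof of Theorem 2

### A.1 Technical Lemma

For a sequence $A=(A^{(0)},\dots,A^{(R-1)})$ of random $d\times N$ matrices, define the norm

$$
\|A\|_R:=\left(\frac1{NR}\sum_{r=0}^{R-1}\mathbb E\|A^{(r)}\|_F^2\right)^{1/2}.
$$

We identify a vector with the matrix that repeats it in all $N$ columns. The left-hand side of (4) is then $\|\nabla f(\bar x)\|_R^2$.

Define the delay $\mathcal S$ and the increment $\Delta$ by

$$
(\mathcal SA)^{(r)}:=A^{(r-1)},\qquad(\Delta A)^{(r)}:=A^{(r)}-A^{(r-1)}\qquad(r\ge1),
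$$

with both equal to zero at $r=0$. Then $\|\mathcal SA\|_R\le\|A\|_R$ and $\|\Delta A\|_R\le2\|A\|_R$.

For a fixed $N\times N$ matrix $M$, the recursion $B^{(r)}=B^{(r-1)}M+A^{(r)}$ with $B^{(0)}=A^{(0)}$ is solved by the geometric sum

$$
B=\mathcal T_MA:=\sum_{k=0}^{R-1}(\mathcal S^kA)M^k .
$$

The operator $\mathcal T_M$ commutes with $\mathcal S$, and hence with $\mathcal T_\beta:=\mathcal T_{\beta I}=\sum_k\beta^k\mathcal S^k$.

**Lemma 1.** *If $\|M\|_{\rm op}\le\rho<1$, then $\|\mathcal T_MA\|_R\le\|A\|_R/(1-\rho)$. If, in addition, $A$ is a martingale difference sequence, then $\|\mathcal T_MA\|_R\le\|A\|_R/\sqrt{1-\rho^2}$.*

*Proof.* The $k$-th summand has norm at most $\rho^k\|A\|_R$, so the triangle inequality gives the first claim. For martingale differences, $\mathbb E\langle A^{(r-k)}M^k,A^{(r-l)}M^l\rangle=0$ whenever $k\ne l$. The summands are then orthogonal and their squared norms add, which gives the second claim. ∎

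### A.2 Momentum Tracking in Matrix Notation

Let $J:=\frac1N\mathbf 1\mathbf 1^\top$ and $Q:=W-J$. We split a matrix $A$ into its average $\bar A:=AJ$ and its deviation $\tilde A:=A-\bar A$. Both maps are orthogonal projections, so neither increases the norm.

Since $WJ=JW=J$, the matrix $AW$ has average $\bar A$ and deviation $\tilde AQ$. Assumption 2 gives $\|Q\|_{\rm op}\le\sqrt{1-p}\le1-p/2$. Thus, in Lemma 1, $\mathcal T_Q$ costs a factor of at most $2/p$ in general and at most $1/\sqrt p$ on martingale differences.

Let $X,U,C,G,H$ be the matrices whose $i$-th columns are $x_i,u_i,c_i,g_i$, and $h_i:=\nabla f_i(x_i)$, respectively. Then (1) reads

$$
\begin{aligned}
U^{(r+1)}&=\beta U^{(r)}+G^{(r)},\\
X^{(r+1)}&=X^{(r)}W-\eta\,(U^{(r+1)}-C^{(r)}),\\
C^{(r+1)}&=(C^{(r)}-U^{(r+1)})W+U^{(r+1)},
\end{aligned}\tag{6}
$$

and (2) gives $\tilde X^{(0)}=0$ and $U^{(0)}=C^{(0)}=\tilde G^{(0)}/(1-\beta)$. By induction, Assumptions 3 and 4 imply that all these matrices have finite second moments. Hence every norm below is finite.

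The matrix $X^{(r)}$ depends only on samples drawn before round $r$. The noise $V:=G-H$ is therefore a martingale difference sequence. Assumption 4 and independence across nodes give

$$
\|V\|_R\le\sigma,\qquad\|\bar V\|_R\le\sigma/\sqrt N .
$$

Averaging the last line of (6) shows that $\bar c^{(r)}=\bar c^{(0)}=0$ for all $r$. Averaging the other two lines then gives

$$
\bar u^{(r+1)}=\beta\bar u^{(r)}+\bar g^{(r)},\qquad\bar x^{(r+1)}=\bar x^{(r)}-\eta\bar u^{(r+1)},\qquad\bar u^{(0)}=0.\tag{7}
$$

Equivalently, $\bar u=\mathcal S\mathcal T_\beta\bar g$ and $\Delta\bar x=-\eta\bar u$.

### A.3 Proof Sketch

The virtual sequence $z^{(r)}:=\bar x^{(r)}-\beta\gamma\bar u^{(r)}$ takes stochastic gradient steps of size $\gamma$, with the gradients evaluated at $X$ instead of $z$. The only error to control is therefore $\|X-z\|_R$ (Lemma 2). Up to noise, this error is at most $\gamma\|\bar u\|_R$ (Lemma 3), which Lemma 1 bounds in terms of $\|\bar h\|_R$. The descent inequality has a spare multiple of $\|\bar h\|_R^2$ that absorbs it.

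### A.4 Main Proof

**Lemma 2 (Descent Lemma).** *For every $\gamma>0$,*

$$
\frac12\|\nabla f(\bar x)\|_R^2+(1-L\gamma)\|\bar h\|_R^2\le\frac{2r_0}{\gamma R}+\frac{L\gamma\sigma^2}{N}+2L^2\|X-z\|_R^2 .
$$

*Proof.* By (7) and $\eta+\beta\gamma=\gamma$, we have $z^{(0)}=x^{(0)}$ and $z^{(r+1)}=z^{(r)}-\gamma\bar g^{(r)}$. Given the samples before round $r$, the point $z^{(r)}$ is fixed, and $\bar g^{(r)}$ has mean $\bar h^{(r)}$ and variance at most $\sigma^2/N$. Since $f$ is $L$-smooth,

$$
\mathbb Ef(z^{(r+1)})\le\mathbb Ef(z^{(r)})-\gamma\,\mathbb E\langle\nabla f(z^{(r)}),\bar h^{(r)}\rangle+\frac{L\gamma^2}{2}\Big(\mathbb E\|\bar h^{(r)}\|^2+\frac{\sigma^2}N\Big).
$$

Sum over $r=0,\dots,R-1$ and multiply by $2/(\gamma R)$. Using $f\ge f^\star$ and $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, we get

$$
\|\nabla f(z)\|_R^2+(1-L\gamma)\|\bar h\|_R^2\le\frac{2r_0}{\gamma R}+\frac{L\gamma\sigma^2}N+\|\nabla f(z)-\bar h\|_R^2 .
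$$

By Assumption 3 and Jensen's inequality, both $\|\nabla f(z)-\bar h\|_R$ and $\|\nabla f(z)-\nabla f(\bar x)\|_R$ are at most $L\|X-z\|_R$. The first bound controls the last term above. The second gives $\frac12\|\nabla f(\bar x)\|_R^2\le\|\nabla f(z)\|_R^2+L^2\|X-z\|_R^2$, and the claim follows. ∎

**Lemma 3 (Consensus Error).** *If $0<L\gamma\le p^2/16$, then*

$$
\|\tilde X\|_R\le\frac\eta2\|\bar u\|_R+\frac{8\gamma\sigma}{p^{3/2}} .
$$

*Proof.* Put $D^{(r)}:=U^{(r+1)}-U^{(r)}$ and $Y^{(r)}:=U^{(r+1)}-C^{(r)}$. For $r\ge1$, (6) gives

$$
\begin{aligned}
D^{(r)}&=\beta D^{(r-1)}+(\Delta G)^{(r)},\\
Y^{(r)}&=Y^{(r-1)}W+D^{(r)},\\
X^{(r)}&=X^{(r-1)}W-\eta Y^{(r-1)} .
\end{aligned}
$$

The initialization gives $Y^{(0)}=D^{(0)}=G^{(0)}-(1-\beta)U^{(0)}=\bar G^{(0)}$, so $\tilde D^{(0)}=\tilde Y^{(0)}=\tilde X^{(0)}=0$. Taking deviations in the three recursions therefore yields $\tilde D=\mathcal T_\beta\Delta\tilde G$, $\tilde Y=\mathcal T_Q\tilde D$, and $\tilde X=-\eta\,\mathcal T_Q\mathcal S\tilde Y$. Since $\mathcal S$, $\mathcal T_\beta$, and $\mathcal T_Q$ commute and $G=H+V$, we obtain the identity

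$$
\tilde X=-\eta\,\mathcal S\,\mathcal T_\beta\,\mathcal T_Q\big(\mathcal T_Q\Delta\tilde H+\mathcal T_Q\Delta\tilde V\big).\tag{8}
$$

For the gradient term, Lemma 1, Assumption 3, and $\Delta X=\Delta\tilde X-\eta\bar u$ give

$$
\|\mathcal T_Q\Delta\tilde H\|_R\le\frac2p\|\Delta H\|_R\le\frac{2L}p\|\Delta X\|_R\le\frac{2L}p\big(2\|\tilde X\|_R+\eta\|\bar u\|_R\big).
$$

For the noise term, write $\Delta\tilde V=\tilde V'-\mathcal S\tilde V$, where $\tilde V'$ is $\tilde V$ with its round-$0$ entry replaced by zero. Both $\tilde V'$ and $\tilde V$ are martingale difference sequences of norm at most $\sigma$. By Lemma 1,

$$
\|\mathcal T_Q\Delta\tilde V\|_R\le\|\mathcal T_Q\tilde V'\|_R+\|\mathcal S\mathcal T_Q\tilde V\|_R\le\frac{2\sigma}{\sqrt p}.
$$

The operator in front of the parentheses in (8) costs a factor of at most $\frac{\eta}{1-\beta}\cdot\frac2p=\frac{2\gamma}p$. Hence

$$
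\|\tilde X\|_R\le\frac{4L\gamma}{p^2}\big(2\|\tilde X\|_R+\eta\|\bar u\|_R\big)+\frac{4\gamma\sigma}{p^{3/2}} .
$$

Since $4L\gamma/p^2\le1/4$, solving for $\|\tilde X\|_R$ proves the claim. ∎

**Proof of Theorem 2.** Apply the two parts of Lemma 1 to $\bar u=\mathcal S\mathcal T_\beta(\bar h+\bar V)$. Since $1-\beta^2\ge1-\beta$,

$$
\|\bar u\|_R\le\frac{\|\bar h\|_R}{1-\beta}+\frac{\sigma}{\sqrt{N(1-\beta)}} .
$$

We have $X-z=\tilde X+\beta\gamma\bar u$ and $\eta/2+\beta\gamma\le\gamma$, so Lemma 3 gives

$$
\|X-z\|_R\le\gamma\left(\frac{\|\bar h\|_R}{1-\beta}+\frac{\sigma}{\sqrt{N(1-\beta)}}+\frac{8\sigma}{p^{3/2}}\right).
$$

Using $(a+b+c)^2\le3(a^2+b^2+c^2)$ and $6L\gamma\le1-\beta$, we get

$$
2L^2\|X-z\|_R^2\le\frac16\|\bar h\|_R^2+\frac{L\gamma\sigma^2}N+\frac{384L^2\gamma^2\sigma^2}{p^3}.
$$

Insert this into Lemma 2. Because $1-L\gamma\ge1/6$, the terms in $\|\bar h\|_R^2$ can be dropped, and multiplying by two proves (4).

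For (5), the case $r_0=0$ is covered by Remark 2. For $r_0>0$, take $\eta=(1-\beta)\gamma$ with

$$
\gamma=\min\left\{\sqrt{\frac{Nr_0}{L\sigma^2R}},\ \ \frac p8\Big(\frac{r_0}{L^2\sigma^2R}\Big)^{\frac13},\ \ \frac{p^2}{16L},\ \ \frac{1-\beta}{6L}\right\},
$$

where the first two entries are $+\infty$ if $\sigma=0$. Bounding $1/\gamma$ by the sum of the four reciprocals gives

$$
\frac{4r_0}{\gamma R}\le4\sqrt{\frac{r_0\sigma^2L}{NR}}+32\Big(\frac{r_0^2\sigma^2L^2}{p^3R^2}\Big)^{\frac13}+\frac{Lr_0}R\Big(\frac{64}{p^2}+\frac{24}{1-\beta}\Big).
$$

Bounding $\gamma$ by the first and second entries, respectively, gives

$$
\frac{4L\gamma\sigma^2}N\le4\sqrt{\frac{r_0\sigma^2L}{NR}},\qquad\frac{768L^2\gamma^2\sigma^2}{p^3}\le12\Big(\frac{r_0^2\sigma^2L^2}{p^3R^2}\Big)^{\frac13}.
$$

Adding these three bounds in (4) yields (5). This proves Theorem 2 and, by Remark 1, Theorem 1. ∎
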